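# Convergence of the Affine Scaling Algorithm to Maximally Complementary Solutions: the Sharp Radius for Linearly Constrained Convex Analytic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the affine scaling algorithm in which each iterate minimizes the objective function exactly over the Dikin ellipsoid of fixed radius $\beta$ centered at the preceding iterate. No nondegeneracy assumption is made. Let $\beta\le 2\sqrt2/3$, and suppose that the algorithm does not stop at an optimal solution after finitely many steps.

For every closed convex semialgebraic objective with a nonempty bounded optimal set, possibly nonsmooth and extended-valued, we prove linear convergence to the optimal value. We also prove that a variable decays geometrically if and only if it vanishes on the optimal set.

For a linearly constrained program whose objective is convex and analytic on $\mathbb R^n$, and whose optimal set is nonempty but possibly unbounded, the iterates converge to a point in the relative interior of the optimal set. The dual estimates converge to the analytic center of the dual optimal face. The quadratic case answers two questions of Monteiro and Tsuchiya.

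The radius is sharp for maximal complementarity: for every $\beta\in(2\sqrt2/3,1)$ there are a convex polynomial and a starting point for which the limit lies on the relative boundary of the optimal set.

## 1 Introduction

Dikin's affine scaling (AS) algorithm [4] uses neither a barrier parameter nor centering steps. For linear programming (LP) it nevertheless finds the optimal partition of the variables. Tsuchiya [20] analyzed degenerate LP problems by means of a local potential function. Tsuchiya and Muramatsu [21] showed that steps of at most two thirds of the way to the boundary lead to a strictly complementary pair. For longer steps the dual estimates may oscillate, as shown by Hall and Vanderbei [7].

For convex quadratic programming (QP), the second order AS algorithm minimizes the objective itself over the ellipsoid of radius $\beta$. Ye and Tse [22] analyzed it under nondegeneracy assumptions, and Sun [16] for a very small radius depending on the data. Monteiro and Tsuchiya [12] proved primal and dual convergence for $\beta\le2/3$ when the optimal set is bounded. The journal version of their paper admits larger radii. They asked whether boundedness can be dropped, and whether the primal limit is positive in every coordinate that is positive in some optimal solution. The second property would make the limit pair strictly complementary whenever such a pair exists.

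Less is known beyond QP. The results of Gonzaga and Carlos [6], Monteiro and Wang [13], and Tseng, Bomze and Schachinger [18] concern smooth objectives and assume primal nondegeneracy. Sun [17] avoids this assumption under a condition on the Hessian, but needs a radius of order $\epsilon$ to obtain an $\epsilon$-optimal limit. Related first order methods, with stepsizes governed by a smoothness constant, are studied in [2, 3].

We answer both questions of [12] as a special case of a theory for general convex objectives. Let $\beta_0\equiv2\sqrt2/3=0.9428\ldots$. There are three main results.

1. For $\beta\le\beta_0$, the algorithm converges linearly in value, and its rates of decay identify the variables that vanish on the optimal set (Theorem 3.5). The objective may be any closed convex semialgebraic or globally subanalytic function whose initial level set is bounded modulo directions of constancy. It may therefore be nonsmooth and may incorporate quadratic or semidefinite constraints, which are then kept exactly in the subproblem.

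2. Let the objective and the constraints be convex and analytic on $\mathbb R^n$, let the optimal set be nonempty, and let it be bounded if there are nonlinear constraints. For $\beta\le\beta_0$, the iterates converge to an optimal solution of maximal support. If the constraints are linear, the dual estimates converge to the analytic center of the dual optimal face (Theorem 4.3).

3. For every $\beta\in(\beta_0,1)$, both the identification property and maximal support fail for some convex polynomial and starting point (Theorem 5.1).

In a general convex program the variables may vanish like many different powers of the objective gap. We treat all these scales at once with a single potential function. It is the number of equal steps needed to reach the current point from $(1,\ldots,1)$, divided by the logarithm of the reciprocal gap. Its decrease rests on two facts. The first is that the logarithmic image of a tame set is asymptotically invariant under dilations. The second is a new inequality for two vectors on a sphere of radius at most $\beta_0$.

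The first fact is a metric form of the conical structure of logarithmic limit sets [1]. Ratios similar to our potential function are used for gradient dynamics by Kurdyka, Mostowski and Parusiński [10], Lyu and Li [11], and Ji and Telgarsky [9].

Section 2 describes the algorithm and its basic properties. Section 3 introduces the potential function and proves global convergence. Section 4 establishes maximal complementarity, and Section 5 gives the counterexample. The inequality is proved in Appendix A and the dilation property in Appendix B.

We use the following notation. The Euclidean norm is $\|\cdot\|$, the vector of ones is $e$, and $X^k=\operatorname{diag}(x^k)$. For positive quantities, $a_k\sim b_k$ means that $a_k=\mathcal O(b_k)$ and $b_k=\mathcal O(a_k)$. We write
$$\ell(t)\equiv-\log(1-t),\qquad t<1,$$
and apply $\ell$, $\log$ and $\exp$ to vectors componentwise.

## 2 Notation and preliminary results

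This section states the assumptions and collects the properties of the algorithm that hold for every $\beta\in(0,1)$.

We consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\ge0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Its optimal value is $f^*$ and its optimal set is $\mathcal S$. Define
$$B\equiv\{i\mid x_i>0\text{ for some }x\in\mathcal S\},\qquad N\equiv\{1,\ldots,n\}\setminus B.$$

We call a set or function *tame* if it is globally subanalytic. Semialgebraic sets are tame, and so are restrictions to compact cubes of functions analytic on $\mathbb R^n$. We use the following standard facts [5].

- Sets defined from tame sets by first order formulas are tame.
- A tame subset of $\mathbb R$ is a finite union of points and intervals.
- A tame function on $(0,1)$ has a convergent Puiseux expansion at $0$.
- A tame function that is unbounded above on a tame set tends to infinity along some tame curve in that set.

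**Assumption 2.1**

*(A) $f$ is closed and convex, and a point $x^0>0$ with $f(x^0)<\infty$ is given;*

*(B) the set $\{(x,t)\mid x\ge0,\ f(x)\le t\le f(x^0)\}$ is tame;*

*(C) $f$ is invariant under translation by a subspace $H$ for which the set $\mathcal K\equiv\pi\{x\ge0\mid f(x)\le f(x^0)\}$ is bounded, where $\pi$ is the orthogonal projection onto $H^\perp$.*

This assumption is in force in Sections 2–4. We have $f(\pi x)=f(x)$, so $\mathcal K$ is the intersection of the polyhedral cone $\pi\mathbb R^n_+$ with a level set of $f$. Hence $\mathcal K$ is compact and $\mathcal S\neq\emptyset$. If (A) holds and $\mathcal S$ is nonempty and bounded, then (C) holds with $H=\{0\}$.

An important special case is
$$\text{minimize } f_0(x)\quad\text{subject to } Ax=b,\quad g_j(x)\le0\ \ (j=1,\ldots,r),\quad x\ge0. \tag{2}$$
Here $f$ equals $f_0$ where $Ax=b$ and all $g_j(x)\le0$, and equals $+\infty$ elsewhere.

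**Assumption 2.2** *The functions $f_0,g_1,\ldots,g_r$ are convex and analytic on $\mathbb R^n$, the point $x^0>0$ is feasible for (2), and $\mathcal S\ne\emptyset$. Either $r=0$ or $\mathcal S$ is bounded.*

We will use the fact that a finite convex function which is constant on one line is constant on every parallel line [14, Section 8].

**Lemma 2.3** *Assumption 2.2 implies Assumption 2.1.*

**Proof.** Condition (A) is clear. If $\mathcal S$ is bounded, take $H=\{0\}$. Otherwise $r=0$, and we let $H$ consist of the directions in the null space of $A$ along which $f_0$ is constant.

Suppose that $\mathcal K$ is unbounded. Then it has a recession direction $\pi d\neq0$ with $d\ge0$. For $\bar x\in\mathcal S$, the convex function $t\mapsto f(\bar x+td)$ is bounded above on $[0,\infty)$, and so it equals $f^*$ there. Thus $Ad=0$, and by analyticity $f_0$ is constant on the whole line. This gives $d\in H$, a contradiction, so (C) holds.

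Condition (B) follows because the set in question involves $f_0$ and the $g_j$ only through their restrictions to a cube containing $\mathcal K$. ∎

**Algorithm AS:** Let $x^0$ and $\beta\in(0,1)$ be given, and set $k=0$.

*step 1:* let $x^{k+1}$ minimize $f$ over $\{x\mid\|(X^k)^{-1}(x-x^k)\|\le\beta\}$;

*step 2:* if $x^{k+1}\in\mathcal S$, stop; otherwise increase $k$ by one and return to step 1.

All iterates are positive. If the algorithm stops, it has found a positive optimal solution. From now on we assume that it does not stop.

Let $w^k\equiv e-(X^k)^{-1}x^{k+1}$. Since $f$ is finite at the center of the ellipsoid, the optimality conditions for step 1 give $\lambda_k>0$ such that
$$\|w^k\|=\beta,\qquad s^k\equiv\lambda_k(X^k)^{-1}w^k\in\partial f(x^{k+1}). \tag{3}$$
For problem (2) with $r=0$, the vector $s^k$ is the usual dual estimate. The subgradient inequality reads
$$f(z)-f(x^{k+1})\ \ge\ \lambda_k\Big[\beta^2-\sum_iw_i^k\Big(1-\frac{z_i}{x_i^k}\Big)\Big],\qquad\forall z\in\mathbb R^n. \tag{4}$$
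Taking $z=x^k$ shows that $f(x^k)$ decreases strictly to a limit $f^\infty\ge f^*$. With $\delta_k\equiv f(x^k)-f^\infty>0$, we have
$$\lambda_k\beta^2\le\delta_k-\delta_{k+1}. \tag{5}$$
Let $\mathcal S^\infty\equiv\{x\ge0\mid f(x)\le f^\infty\}$. Parts (a) and (b) of the next lemma adapt arguments of Stewart [15] and of Tseng and Luo [19].

**Lemma 2.4** *The following statements hold:*

*(a) $\|x^k\|=\mathcal O(k)$;*

*(b) $\delta_{k+1}=\mathcal O(\lambda_k)$ and $\limsup\delta_{k+1}/\delta_k\le1-\beta/\sqrt n$;*

*(c) $\operatorname{dist}(x^k,\mathcal S^\infty)=\mathcal O(\delta_k^{\epsilon_0})$ for some $\epsilon_0>0$.*

**Proof.** (a) The vector $d^k=x^k-x^{k+1}$ has the same sign pattern as $s^k\in H^\perp$, and $\{\pi d^k\}$ is bounded. If $\{d^k\}$ were unbounded, a subsequence of $d^k/\|d^k\|$ would converge to a nonzero $h\in H$. Then $h^Ts^k>0$ for large $k$ in the subsequence, which is impossible.

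(b) It suffices to consider subsequences on which $\pi x^k\to\bar p$ and every $x_i^k$ converges in $[0,\infty]$. Let $Z$ be the set of indices with limit zero. The linear map $x\mapsto(\pi x,x_Z)$ has $(\bar p,0)$ in its range. Hence there are $z^k$ with $\pi z^k=\bar p$, $z^k_Z=0$ and $z^k-x^k\to0$.

Then $f(z^k)=f(\bar p)\le f^\infty$ and $\|e-(X^k)^{-1}z^k\|\to|Z|^{1/2}$. By (4),
$$\delta_{k+1}\le\lambda_k(\beta\sqrt n-\beta^2+o(1)).$$
Together with (5), this proves (b).

(c) The function
$$\delta\mapsto\max\{\operatorname{dist}(p,\pi\mathcal S^\infty)\mid p\in\mathcal K,\ f(p)\le f^\infty+\delta\}$$
is tame and tends to zero with $\delta$. It is therefore $\mathcal O(\delta^{\epsilon_0})$. For $p\in\pi\mathcal S^\infty$, the polyhedron $\{z\ge0\mid\pi z=p\}$ is a nonempty subset of $\mathcal S^\infty$. By Hoffman's bound [8], its distance from $x^k$ is at most $C\|\pi x^k-p\|$, where $C$ depends only on $\pi$. ∎

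We next attach to each variable an exponent, which describes the width of the level sets in that coordinate.

**Lemma 2.5** *There is a rational vector $\theta\in[0,1]^n$ such that:*

*(a) there is a bounded family $z(\delta)\ge0$, defined for small $\delta>0$, with $f(z(\delta))\le f^\infty+\delta$ and $z_i(\delta)\sim\delta^{\theta_i}$ for every $i$;*

*(b) $x_i^k=\mathcal O\big((1+\|x^k\|)\,\delta_k^{\theta_i}\big)$ for every $i$;*

*(c) $\theta_i=0$ if and only if $x_i>0$ for some $x\in\mathcal S^\infty$.*

**Proof.** Fix $\bar x\in\mathcal S$ and let
$$\mu_i(\delta)\equiv\max\{x_i\mid x\ge0,\ \|x-\bar x\|\le1,\ f(x)\le f^\infty+\delta\}.$$
For small $\delta$ this function is tame and bounded. The segment from $\bar x$ to $x^0$ shows that it is at least a positive multiple of $\delta$. Hence $\mu_i(\delta)\sim\delta^{\theta_i}$ with $\theta_i\in[0,1]$ rational.

The average of the $n$ maximizers gives (a). If $x\ge0$ and $f(x)\le f^\infty+\delta$, then $\bar x+(x-\bar x)/(1+\|x-\bar x\|)$ is feasible in the definition of $\mu_i(\delta)$. This gives (b) and the "if" part of (c). The converse follows by compactness. ∎

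## 3 Convergence to the optimal set

In this section we introduce the potential function and show that $x_i^k=\delta_k^{\theta_i+o(1)}$. Global convergence follows from this relation. Here and in Section 4 we assume that $\beta\le\beta_0$.

Let
$$u^k\equiv-\log x^k,\qquad L_k\equiv-\log\delta_k.$$
Then $u^{k+1}-u^k=\ell(w^k)$ is bounded, and $k=\mathcal O(L_k)$ by Lemma 2.4(b). With Lemmas 2.4(a) and 2.5(b), this shows that for large $k$,
$$\{u^k/L_k\}\text{ is bounded, and all its accumulation points are }\ge\theta. \tag{6}$$

Define $G(0)=0$. For $u\neq0$, let $G(u)>0$ and $v(u)$ be determined by
$$v(u)=e-\exp(-u/G(u)),\qquad\|v(u)\|=\beta.$$
Thus $G(u)$ is the number of equal steps of radius $\beta$, possibly fractional, that lead from $e$ to $\exp(-u)$. The function $G$ is positively homogeneous. By the implicit function theorem it is smooth away from the origin, and with $v=v(u)$,
$$\nabla G(u)_i=\frac{v_i(1-v_i)}{\sum_jv_j(1-v_j)\ell(v_j)}. \tag{7}$$
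In particular, $G$ is Lipschitz continuous, and on $\mathbb R^n_+$ it is strictly increasing in each coordinate. Our potential function is
$$\Psi_k\equiv G(u^k)/L_k.$$

The next two lemmas are proved in Appendices A and B, respectively. The bound $\beta\le\beta_0$ enters the analysis only through the first.

**Lemma 3.1** *Let $\|v\|=\|w\|=\beta\le\beta_0$, $v\ge0$ and $w\ne v$, and put*
$$\tau_*\equiv\frac{\sum_iv_i(1-v_i)\ell(w_i)}{\sum_iv_i(1-v_i)\ell(v_i)}.$$
*Then there is $\tau>\max\{1,\tau_*\}$ such that $\sum_iw_i\big(1-(1-v_i)^\tau\big)<\beta^2$.*

**Lemma 3.2** *Let $\mathcal E$ be a tame, relatively closed subset of $\mathbb R^p_{++}$, and let $\mathcal A=\{-\log\xi\mid\xi\in\mathcal E\}$. Suppose that $U^k\in\mathcal A$, $t_k\to\infty$ and $U^k/t_k\to\Theta\ne0$. Then $\operatorname{dist}(U^k+\sigma\Theta,\mathcal A)\to0$ for every $\sigma>0$.*

Together they show that a step which differs from $v(u^k)$ gains relatively more in $L_k$ than in $G(u^k)$.

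**Lemma 3.3** *Suppose that along a subsequence $u^k/L_k\to\vartheta\ne0$ and $w^k\to w\neq v(\vartheta)$. Then, along that subsequence,*
$$\liminf\ G(\vartheta)(L_{k+1}-L_k)>\nabla G(\vartheta)^T\ell(w).$$

**Proof.** By (6), $v=v(\vartheta)\ge0$. By (7), the right hand side is the number $\tau_*$ of Lemma 3.1. Let $\tau$ be given by that lemma. We apply Lemma 3.2 to
$$\mathcal E=\{(x,\delta)>0\mid f(x)\le f^\infty+\delta\le f(x^0)\},$$
with $U^k=(u^k,L_k)$, $\Theta=(\vartheta,1)$ and $\sigma=\tau/G(\vartheta)$. It gives $(z^k,\delta_k')\in\mathcal E$ with
$$z_i^k/x_i^k\to(1-v_i)^\tau,\qquad\log(\delta_k/\delta_k')\to\tau/G(\vartheta).$$
By (4) and the choice of $\tau$, we have $f(z^k)\ge f(x^{k+1})$ for large $k$. Hence $\delta_{k+1}\le\delta_k'$, and the lower limit is at least $\tau>\tau_*$. ∎

**Lemma 3.4** $\lim_{k\to\infty}u^k/L_k=\theta$.

**Proof.** Fix $\epsilon>0$. We claim that there is $c>0$ such that, for all large $k$,
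$$\Psi_{k+1}\ge G(\theta)+\epsilon\quad\Longrightarrow\quad\log\Psi_{k+1}\le\log\Psi_k-c/k. \tag{8}$$
Otherwise there is a subsequence on which $\Psi_{k+1}\ge G(\theta)+\epsilon$ and
$$\liminf k\log(\Psi_{k+1}/\Psi_k)\ge0.$$
Since $G(u^{k+1})=\mathcal O(k)$, we have $L_k\sim L_{k+1}\sim k$ on this subsequence. Refining it, we may assume that $w^k\to w$, $u^k/L_k\to\vartheta$ and $u^{k+1}/L_{k+1}\to\hat\vartheta$. Then $\hat\vartheta\ge\theta$, $\hat\vartheta\ne\theta$, and $\vartheta$ is a positive multiple of $\hat\vartheta$.

We first show that $w\ne v(\vartheta)$. By (4) with $z=z(\delta_{k+1})$, the sum
$$\sum_iw_i^k\,\frac{z_i(\delta_{k+1})}{x_i^k}=\sum_iw_i^k\exp\big((\hat\vartheta_i-\theta_i+o(1))L_{k+1}\big)$$
is bounded above. Every index that maximizes $\hat\vartheta_i-\theta_i$ has $\hat\vartheta_i>\theta_i\ge0$, and hence $v_i(\vartheta)>0$. If $w=v(\vartheta)$, the sum would therefore tend to $+\infty$.

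Now $G(u^{k+1})-G(u^k)\to\nabla G(\vartheta)^T\ell(w)$, and so
$$L_k\log\frac{G(u^{k+1})}{G(u^k)}\to\frac{\nabla G(\vartheta)^T\ell(w)}{G(\vartheta)}.$$
By Lemma 3.3, the lower limit of $L_k\log(L_{k+1}/L_k)$ is strictly larger. Thus $\limsup L_k\log(\Psi_{k+1}/\Psi_k)<0$. This contradiction proves (8).

Since $\sum1/k$ diverges, (8) forces $\Psi_k$ below $G(\theta)+\epsilon$ for arbitrarily large $k$. It also prevents $\Psi_k$ from returning to that level. Hence every accumulation point $\vartheta$ of $u^k/L_k$ satisfies $G(\vartheta)\le G(\theta)$. By (6) and the strict monotonicity of $G$, we obtain $\vartheta=\theta$. ∎

**Theorem 3.5** *Suppose that Assumption 2.1 holds, that $\beta\le2\sqrt2/3$, and that Algorithm AS does not stop. Then $N\ne\emptyset$, and:*

*(a) $f(x^k)\to f^*$, and*
$$\limsup_{k\to\infty}\frac{f(x^{k+1})-f^*}{f(x^k)-f^*}\le1-\frac\beta{\sqrt n};$$

*(b) $\limsup(x_i^k)^{1/k}<1$ for $i\in N$, whereas $\lim(x_i^k)^{1/k}=1$ for $i\in B$.*

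**Proof.** Suppose that $\theta=0$. Then $x_i^k=\delta_k^{o(1)}$ for every $i$. By Lemma 2.4(c), the ellipsoid at $x^k$ contains a point of $\mathcal S^\infty$ for large $k$. This contradicts $\delta_{k+1}>0$. Hence $\theta\neq0$, and by Lemma 2.5(c) the set $\mathcal S^\infty$ contains no positive vector.

If $f^\infty>f^*$, the segment from an optimal solution to $x^0$ would contain such a vector. Therefore $f^\infty=f^*$ and $\mathcal S^\infty=\mathcal S$, and (a) follows from Lemma 2.4(b).

It also follows that $N=\{i\mid\theta_i>0\}$. Since $\theta\ne0$ and $\|u^k\|=\mathcal O(k)$, Lemma 3.4 gives $L_k\sim k$, and then (b). ∎

## 4 Maximal complementarity proof

Theorem 3.5 still allows a variable in $B$ to tend to zero slowly. In this section we exclude this under Assumption 2.2. We then prove convergence of the scaled steps and of the dual estimates.

**Lemma 4.1** *Under Assumption 2.2, $\{x^k\}$ converges to a point $x^*\in\mathcal S$ with $x_B^*>0$.*

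**Proof.** Let $\bar x$ lie in the relative interior of $\mathcal S$, and let $\mathcal V$ be the subspace parallel to the affine hull of $\mathcal S$. The function $f_0$ is constant on $\mathcal S$, and so is every $g_j$ with $g_j(\bar x)=0$. By analyticity and convexity, these functions are invariant under translation by $\mathcal V$. Also $A\mathcal V=\{0\}$.

Let $z^k$ be the point of $\mathcal S$ nearest to $x^k$. For a constant $C>0$, put $t_k=C\delta_k^{\epsilon_0}$ and
$$\hat x^k\equiv x^{k+1}+(z^k-z^{k+1})+t_k(\bar x-z^k).$$
Then $\hat x^k-x^{k+1}\in\mathcal V$, and in particular $\hat x^k_N=x_N^{k+1}$.

If there is a constraint with $g_j(\bar x)<0$, then $\mathcal S$ is bounded. Convexity and local Lipschitz continuity then give
$$g_j(\hat x^k)\le t_kg_j(\bar x)+\mathcal O(\|x^{k+1}-z^{k+1}\|).$$
By Lemma 2.4(c), we can choose $C$ so that the right hand side is nonpositive for large $k$. Hence $f(\hat x^k)=f(x^{k+1})$.

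Apply (4) with $z=\hat x^k$. The terms indexed by $N$ add up to $\|w_N^k\|^2$, so that
$$\|w_B^k\|^2\le(w_B^k)^T(X_B^k)^{-1}(x^k-\hat x^k)_B.$$
We have $\|x^k-\hat x^k\|=\mathcal O(k\delta_k^{\epsilon_0})$, and $x_i^k=\delta_k^{o(1)}$ for $i\in B$. Thus $\|w_B^k\|$ tends to zero geometrically. Therefore $x_i^k=x_i^0\prod_{l<k}(1-w_i^l)$ has a finite positive limit for $i\in B$. Since $x_N^k\to0$, the lemma follows. ∎

**Lemma 4.2** *Under Assumption 2.2, $w^k\to v(\theta)$, and $x_i^k\sim\delta_k^{\theta_i}$ for every $i$.*

**Proof.** Let $v=v(\theta)$ and $c=\nabla G(\theta)$. Both vectors are positive on $N$ and zero on $B$. For $i\in N$ put $\xi_i^k=x_i^k/\delta_k^{\theta_i}$. These numbers are bounded above by Lemmas 2.5(b) and 4.1. Define
$$\Phi(\xi)\equiv-\sum_{i\in N}c_i\log\xi_i,\qquad\Phi_k\equiv\Phi(\xi^k)=c^Tu^k-G(\theta)L_k.$$
By Lemma 3.3,
$$\limsup(\Phi_{k+1}-\Phi_k)<0\ \text{ on every subsequence on which $w^k$ stays away from $v$.} \tag{9}$$
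Since $\Phi_k$ is bounded below, $w^k\to v$ on some subsequence.

Call a positive vector $\zeta=(\zeta_i)_{i\in N}$ *admissible* if there is a bounded family $\tilde z(\delta)\ge0$, defined for all small $\delta>0$, with $f(\tilde z(\delta))\le f^*+\delta$ and $\tilde z_i(\delta)\ge\zeta_i\delta^{\theta_i}$ for $i\in N$. Admissible vectors exist by Lemma 2.5(a).

For $z=\tilde z(\delta_{k+1})$, inequality (4) gives
$$\sum_iw_i^k(1-w_i^k)\,(z_i/x_i^{k+1}-1)\le0.$$
On a subsequence with $w^k\to v$, the terms indexed by $B$ tend to zero by Lemma 4.1. Hence
$$\sum_{i\in N}(c_i+o(1))\,(\zeta_i/\xi_i^{k+1}-1)\le o(1).$$
The ratios $\zeta_i/\xi_i^{k+1}$ are therefore bounded, and $\log t\le t-1$ yields
$$\limsup\Phi_{k+1}\le\Phi(\zeta)\ \text{ on every subsequence on which }w^k\to v. \tag{10}$$

In particular, $\Phi_*\equiv\liminf\Phi_k$ is finite. It equals $\Phi(\bar\xi)$ for some accumulation point $\bar\xi>0$ of $\{\xi^k\}$. Let $0<\zeta<\bar\xi$, and consider the system
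$$z\ge0,\quad\|z\|\le\sup_k\|x^k\|,\quad f(z)\le f^*+\delta,\quad z_i\ge\zeta_i\delta^{\theta_i}\ \ (i\in N).$$
The set of $\delta\in(0,\delta_0)$ for which it is solvable is tame and contains infinitely many $\delta_k$. It therefore contains all small $\delta$, so $\zeta$ is admissible. Hence (10) holds with $\Phi_*$ in place of $\Phi(\zeta)$.

Given $\epsilon>0$, it follows that $w^k$ stays away from $v$ on the large indices with $\Phi_{k+1}\ge\Phi_*+\epsilon$. By (9), $\Phi_k-\Phi_{k+1}$ exceeds a positive constant on these indices. As at the end of Lemma 3.4, we conclude that $\Phi_k\to\Phi_*$. Now (9) gives $w^k\to v$. Since $\Phi_k$ is bounded, each $\xi_i^k$ is bounded away from zero. ∎

When $r=0$, the dual optimal face, expressed in the slack variables, is
$$\mathcal D^*\equiv\{s\ge0\mid s\in\nabla f_0(x^*)+\operatorname{Range}(A^T),\ s^Tx^*=0\}.$$
Let $\bar N$ be the set of indices $i$ such that $s_i>0$ for some $s\in\mathcal D^*$.

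**Theorem 4.3** *Suppose that Assumption 2.2 holds, that $\beta\le2\sqrt2/3$, and that Algorithm AS does not stop. Then $\{x^k\}$ converges to an optimal solution $x^*$ of (2) with $x_B^*>0$.*

*If $r=0$, then $x^*$ lies in the relative interior of $\mathcal S$, and $\{s^k\}$ converges to the unique maximizer $s^*$ of $\sum_{i\in\bar N}\log s_i$ over $\mathcal D^*$. In this case $(x^*,s^*)$ is maximally complementary, and it is strictly complementary whenever some optimal pair is.*

**Proof.** The first statement is Lemma 4.1. Let $r=0$. Since $f_0$ is constant on the affine hull of $\mathcal S$, the set $\mathcal S$ is the intersection of that hull with $\mathbb R^n_+$. Thus $x_B^*>0$ places $x^*$ in its relative interior.

Let $M=\{i\mid\theta_i=1\}$. By (3), (5) and Lemma 4.2, $|s_i^k|=\mathcal O(\delta_k^{1-\theta_i})$. For $i\in M$, Lemmas 2.4(b) and 4.2 show that
$$s_i^k=\lambda_kw_i^k(1-w_i^k)/x_i^{k+1}$$
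has a positive lower limit. Hence $\{s^k\}$ is bounded, and each accumulation point $\bar s$ belongs to $\mathcal D^*$ and has support $M$.

Every $s\in\mathcal D^*$ satisfies
$$s^Tx^k=\nabla f_0(x^*)^T(x^k-x^*)\le\delta_k.$$
By Lemma 4.2 its support is contained in $M$, so $\bar N=M$. The same identity gives $(s-\bar s)^Tx^k=0$.

Divide this equation by $\lambda_k$ and use $x_i^k/\lambda_k=w_i^k/s_i^k$. The numbers $v_i(\theta)$, $i\in M$, are equal and positive, so in the limit
$$\sum_{i\in\bar N}(s_i-\bar s_i)/\bar s_i=0,\qquad\forall s\in\mathcal D^*.$$
This is the optimality condition for the strictly concave problem defining $s^*$. Hence $\bar s=s^*$. ∎

The conclusion $x_B^*>0$ does not hold under Assumption 2.1 alone. Let $f$ be the closure of the convex function $x_1^2/(2-x_2)$, defined for $x_2<2$. Then $\mathcal S=\{0\}\times[0,2]$, and (3) gives $w^k>0$ and
$$\frac{w_2^k(1-w_2^k)}{w_1^k(1-w_1^k)}=\frac{x_2^{k+1}}{2(2-x_2^{k+1})}.$$
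If the decreasing sequence $x_2^k$ had a positive limit, then $w^k\to(\beta,0)$, contradicting this identity. Thus $x_2^k\to0$ for every radius.

## 5 Sharpness of the radius

For $\beta>\beta_0$, the scaled steps for the objective $x_1+x_2$ can alternate between two values. This is an analogue of the oscillation found in [7]. We transmit such an oscillation to two further variables $x_3,x_4$, on which the objective depends only through their difference. They overshoot each other at every iteration, and both lose a fixed fraction of their size every two iterations.

**Theorem 5.1** *For every $\beta\in(2\sqrt2/3,1)$ there are $n$, a convex polynomial $f$ on $\mathbb R^n$ and a point $x^0>0$ with the following property. The optimal set of (1) is a ray with endpoint $0$, and the iterates of Algorithm AS converge geometrically to $0$.*

**Proof.** We first choose the iterates and then the polynomial. Fix $\alpha$ with $\sqrt{1-\beta^2}<\alpha<1/3$. Let $p$ be a large even integer and put $\sigma=\alpha^{2/p}$, so that $1-\sigma\sim1/p$. All asymptotic statements refer to $p\to\infty$.

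Choose a positive integer $m$ and $\zeta>0$ such that
$$\big[1+(\alpha+\zeta)^2-2\alpha^2\big]+\big[1-\sigma^2\big]+m(1-\sigma)^2=\beta^2. \tag{11}$$
To do so, take the largest $m$ for which the left side is at most $\beta^2$ when $\zeta=p^{-1/2}$, and then increase $\zeta$. Since $1-\alpha^2<\beta^2$, this gives $m\sim p^2$ and $\zeta\sim p^{-1/2}$.

Let $n=m+4$. Define $r_1>r_2>0$ and $r_4>r_3>0$ by
$$r_1r_2=\alpha,\quad(r_1-r_2)^2=1-3\alpha-\zeta,\qquad r_3r_4=\sigma,\quad(r_4-r_3)^2=1-\sigma.$$
Put $w_i=1-r_i^2$ for $i\le4$ and $w_i=1-\sigma$ for $i\ge5$. The two brackets in (11) equal $w_1^2+w_2^2$ and $w_3^2+w_4^2$, so $\|w\|=\beta$.

The numbers $r_1,r_2$ have limits $1>\bar r_1>\bar r_2>0$. Fix $c>0$ so small that, with $a=\exp(c)$,
$$\bar r_1(\bar r_1^2+a^{-1})>\bar r_2(\bar r_2^2+a),\qquad a^{-1}(\bar r_1^2+a^{-1})>a(\bar r_2^2+a). \tag{12}$$
Let $\nu=c/(p(r_4-r_3))$ and
$$x^0=\Big(\frac1{r_1},\frac1{r_2},\frac\nu{r_3},\frac\nu{r_4},\frac1{m\sigma},\ldots,\frac1{m\sigma}\Big),\qquad\hat x=\Big(r_1,r_2,\nu r_3,\nu r_4,\frac1m,\ldots,\frac1m\Big).$$
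Then $\hat x_i=(1-w_i)x_i^0$. Also $\hat x=\mathcal Tx^0$, where
$$\mathcal Tx\equiv(\alpha x_2,\alpha x_1,\sigma x_4,\sigma x_3,\sigma x_5,\ldots,\sigma x_n).$$

Write $y=x_4-x_3$ and $t=x_5+\cdots+x_n$, and define
$$F=\big(x_1^2+(t-y)^p\big)^2+\big(x_2^2+(t+y)^p\big)^2,$$
$$f=F+K_1(x_1+x_2)^4+K_2\,y^{2p}+K_3\,t^{2p}.$$
For positive $K_1,K_2,K_3$, the polynomial $f$ is convex and satisfies $f(\mathcal Tx)=\alpha^4f(x)$. Its optimal set is the ray on which $x_3=x_4\ge0$ and all other variables vanish.

At $\hat x$ we have $t=1$ and $y=c/p$. The condition $\nabla f(\hat x)=\lambda(X^0)^{-1}w$ is equivalent to the equations
$$\begin{aligned}
\partial_iF+4K_1(r_1+r_2)^3&=\lambda r_i(1-r_i^2),\qquad i=1,2,\\
-y\,\partial_yF-2pK_2\,y^{2p}&=\lambda\sigma(1-\sigma),\\
\partial_tF+2pK_3&=\lambda m\sigma(1-\sigma).
\end{aligned}$$
We solve them in turn, for large $p$.

- Subtracting the equations for $i=1,2$ gives $\partial_1F-\partial_2F=\lambda\zeta(r_1-r_2)$. The left side has a positive limit by (12), so $\lambda\sim p^{1/2}$. Since $\partial_iF$ is bounded, $K_1>0$.
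- In the second line, $-y\,\partial_yF$ has a positive limit by (12), and the right side tends to zero. Hence $K_2>0$.
- In the third line, $\partial_tF=\mathcal O(p)$ and the right side is of order $p^{3/2}$. Hence $K_3>0$.

With these coefficients, $\hat x$ is the unique minimizer of $f$ over the ellipsoid at $x^0$. The map $\mathcal T$ carries the ellipsoid at $x$ onto the ellipsoid at $\mathcal Tx$. By induction, $x^k=\mathcal T^kx^0$, which tends to $0$ geometrically. ∎

Adding a constraint $g_1(x)=x_3+x_4-C\le0$ with large $C$ leaves the iterates unchanged. The failure therefore also occurs with a bounded optimal set.

## Concluding Discussion

Under Assumption 2.2, the radius $2\sqrt2/3$ is the exact threshold for convergence of Algorithm AS to a solution of maximal support. Three questions are not settled here.

The first concerns the degree. In Theorem 5.1 the degree and the dimension depend on $\beta$, so the theorem does not exclude maximal complementarity for QP at every $\beta<1$.

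The second concerns optimality. The limit in Theorem 5.1 is still optimal, and we do not know whether Theorem 3.5(a) holds for nonsmooth tame objectives at every $\beta<1$.

The third is whether the iterates themselves converge for every tame convex objective with a bounded optimal set.

## Appendix A

In this appendix we prove Lemma 3.1. We reduce it to an inequality $\rho R<1$, and estimate $\rho$ and $R$ by comparison with a configuration in the plane.

For $s,t\in[0,1)$ define
$$J(s,t)\equiv\int_0^1\frac{2z\,dz}{1-(1-z)s-zt},\qquad\kappa(s,t)\equiv sJ(s,t),$$
$$I(s,t)\equiv\tfrac12(t-s)^2J(s,t)=(1-s)(\ell(t)-\ell(s))-(t-s).$$
The functions $J$ and $\kappa$ are nondecreasing in both arguments. For distinct nonnegative vectors $v,w$ of equal norm less than one, let
$$d\equiv\tfrac12\|w-v\|^2=v^T(v-w),\qquad E\equiv\sum_iv_i(1-v_i)(\ell(w_i)-\ell(v_i)),\qquad\rho\equiv E/d.$$
Since $E+d=\sum_iv_iI(v_i,w_i)$, we have
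$$1+\rho=\sum_i\frac{(w_i-v_i)^2}{\|w-v\|^2}\,\kappa(v_i,w_i). \tag{13}$$
The angle between $v$ and $w$ is denoted by $\omega\in(0,\pi/2]$. We parametrize the nonnegative quarter circle of radius $\beta_0$ by
$$t(\gamma)\equiv\tfrac23(\cos\gamma+\sin\gamma,\ \cos\gamma-\sin\gamma),\qquad|\gamma|\le\pi/4.$$

**Lemma A.1** *Let $v=t(\alpha)$ and $w$ be distinct points of the quarter circle, and let $\eta=1-\cos\alpha$. Then:*

*(a) $\rho\le(1-3\eta)/\cos(\omega/2)$;*

*(b) if $v_1\le11/12$ and $\kappa(v_1,w_1)>1.77$, then $I(v_2,w_2)\ge d$.*

**Proof.** Replace $w$ by the point $t=t(\gamma)$ moving from $v$ to $w$, and let a dot denote differentiation in $\gamma$. Then $\dot t=(t_2,-t_1)$ and
$$\dot E=\frac{v_1(1-v_1)t_2}{1-t_1}-\frac{v_2(1-v_2)t_1}{1-t_2},\qquad\dot d=v_2t_1-v_1t_2=\beta_0^2\sin(\gamma-\alpha).$$

(a) Put $p=\tan(\alpha/2)$, $q=\tan(\gamma/2)$ and $z=pq$. Substitution gives
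$$1-3\eta=\frac{1-5p^2}{1+p^2}>0,\qquad\frac{\dot E}{\dot d}\cos^2\frac{\gamma-\alpha}2=\frac{(1+z)\,U}{(1+p^2)^2\,V},$$
where
$$U=1-(7-5z)(p^2+q^2)-3z+33z^2-35z^3,\qquad V=1-6q^2+25q^4>0.$$
Expanding both sides verifies the identity
$$\begin{aligned}
(1-5p^2)(1+p^2)V-(1+z)U={}&(1+2z)(p+q)^2\\
&+p^2\big[(2-5p^2)(1-5q^2)+2q^2z\big]\\
&+q^4\big[25-105p^2-90p^4\big].
\end{aligned}$$
Since $p^2,q^2,|z|\le3-2\sqrt2<0.172$, all three terms on the right are nonnegative.

Thus $\dot E/\dot d\le(1-3\eta)/(1-y)$, where $y=d/(2\beta_0^2)=\sin^2((\gamma-\alpha)/2)$. Integration with respect to $d$ gives $\rho\le(1-3\eta)\ell(y)/y$ at the endpoint. Part (a) follows from $\ell(y)\le y/\sqrt{1-y}$.

(b) We have $\kappa(0.32,\beta_0)<1.76$. Hence $v_1>0.32$, and so $v_2<8/9=\beta_0^2$. The integral formula shows that $\kappa(s,1-s)$ increases with $s$, and
$$\kappa(11/12,1/12)=0.22\,(10-\log11)<1.7.$$
Hence $v_1+w_1>1$.

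Let $m=(v+t)/2$. Then $t-v$ is a multiple of $(m_2,-m_1)$, and $m^Tv=m^Tt=\|m\|^2$. For $I=I(v_2,t_2)$ we obtain
$$\frac{\dot I}{\dot d}=\frac{m_1t_1}{(1-t_2)\|m\|^2}=\frac{\|m\|^2-m_2t_2}{(1-t_2)\|m\|^2}.$$
It is therefore enough to show that $m_2\le\|m\|^2$ along the arc.

If $w_1<v_1$, then $m_1>1/2$, and so $m_2-m_2^2\le1/4<m_1^2$. If $w_1>v_1$, then $m_1\ge v_1$ and $m_2\le v_2$, and so $\|m\|^2=m^Tv\ge m_2\beta_0^2/v_2\ge m_2$. ∎

For the next lemma, define
$$\chi(t)\equiv\frac{(1-t)\ell(t)}t,\qquad\mu\equiv\frac1{\chi(2/3)}=\frac2{\log3}=1.82047\ldots,\qquad r(t)\equiv t(1-\mu\chi(t)),$$
with $\chi(0)=1$. On $[0,1)$ we have $\chi(t)=1-\sum_{j\ge1}t^j/(j(j+1))$, so $\chi$ is positive, decreasing and concave there. We note the values
$$\chi(\beta_0)>0.173>3-2\sqrt2,\qquad\chi(11/12)>0.2259. \tag{14}$$
The function $r$ vanishes at $0$ and $2/3$. Both $r$ and its derivative $r'=1-\mu+\mu\ell$ are convex.

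**Lemma A.2** *Let $v\in\mathbb R^n_+$ have norm $\beta_0$, where $n\ge2$. Write $\bar v=(v_1,(\beta_0^2-v_1^2)^{1/2})=t(\alpha)$, and put $\eta=1-\cos\alpha$ and $\xi=\bar v_2-\max_{i\ge2}v_i$. If $\eta\le2/15$, then*
$$\sum_ir(v_i)^2\le3\eta+\xi.$$

**Proof.** We first show that $\sum_{i\ge2}r(v_i)^2\le r(\bar v_2)^2+\xi$. Let $P(t)=(\mu-1)^2t^2-r(t)^2$. By (14), $P\ge0$ on $[0,\beta_0]$. Hence
$$\sum_{i\ge2}r(v_i)^2\le r(\bar v_2)^2+P(\bar v_2)-P(\bar v_2-\xi),$$
and it suffices to show that $P'\le1$. We use the bounds
$$P'(t)\le1.35\,t-2r(t)r'(t),\qquad r'(1/3)<0,\qquad1.17<r'(2/3)=3-\mu<1.18.$$

- If $t\le1/3$, then $rr'\ge0$, and so $P'\le0.45$.
- If $t=2/3-a$ with $0\le a\le1/3$, convexity gives $0\le-r\le1.18a$ and $r'\le1.18(1-3a)$. Thus $P'\le0.9+1.44a-8.37a^2<1$.
- If $t=2/3+a$ with $a\ge0$, then $rr'\ge1.17^2a$, and so $P'\le0.9$.

It remains to show that $r(\bar v_1)^2+r(\bar v_2)^2\le3\eta$. By symmetry we may take $p=\tan(\alpha/2)\ge0$. Then $\eta=2p^2/(1+p^2)$ and $p^2\le1/14$.

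With $x=3t-2$ we have $3r(t)=x(3-\mu\chi(x))$. The inequality between the logarithmic and arithmetic means gives $\chi(x)\ge1-x/(2-x)$ for $x<1$. Since $r(t)$ has the sign of $x$ for $t>0$,
$$3|r(t)|\le|x|\Big(3-\mu+\frac{\mu x}{2-x}\Big).$$
For $t=\bar v_1$ we have $x=4p(1-p)/(1+p^2)$. For $t=\bar v_2$ the same formula holds with $-p$ in place of $p$. Therefore
$$r(\bar v_1)^2+r(\bar v_2)^2\le\frac{16p^2\big(W(p)^2+W(-p)^2\big)}{9(1+p^2)^2},$$
where
$$W(p)\equiv(3-\mu)(1-p)+\frac{2\mu p}{1+2p^2/(1-p)^2}.$$
We need $W(p)^2+W(-p)^2\le\frac{27}8(1+p^2)$.

In our range, $0\le W(-p)\le1.18-2.16p$. If $p\le1/5$, then $0\le W(p)\le1.18+2.47p$, and the sum of squares is at most
$$2.785+0.732p+10.77p^2<27/8.$$
If $p\ge1/5$, then $0\le W(p)\le1.18+2.06p$, and the sum is at most $2.785+8.91p^2$. This is less than $\frac{27}8(1+p^2)$ because $p^2\le1/14$. ∎

**Proof of Lemma 3.1.** Let $\phi(\tau)=\sum_iw_i(1-(1-v_i)^\tau)$. By continuity, it suffices to show that $\phi(\max\{1,\tau_*\})<\beta^2$. Since $\phi(1)=v^Tw<\beta^2$, we may assume that $\tau_*>1$.

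Replacing each $w_i$ by $|w_i|$ does not decrease $\tau_*$ or $\phi$ on $[0,\infty)$, and it makes $\phi$ nondecreasing and concave. So we may also assume that $w\ge0$.

Put $h_i=v_i\chi(v_i)$ and $R=h^Tw/h^Tv$. Then $\phi'(1)=h^Tw$ and $\tau_*-1=E/h^Tv$. Concavity gives
$$\phi(\tau_*)\le\beta^2-d\,(1-\rho R).$$
Assume for contradiction that $\rho R\ge1$.

Let $S$ be the squared sine, and $T$ the tangent, of the angle between $v$ and $h$. Decomposing $w$ and $h$ along $v$ and its orthogonal complement gives
$$R\le\cos\omega+T\sin\omega\le(1-S)^{-1/2}. \tag{15}$$
Moreover,
$$S=\min_a\sum_i\frac{v_i^2}{\beta^2}\,(1-a\chi(v_i))^2.$$

Let $\lambda=\beta/\beta_0$, $\hat v=v/\lambda$ and $\chi_0=\chi(\max_i\hat v_i)$. We claim that
$$S\le\Big(\frac{1-\chi_0}{1+\chi_0}\Big)^2,\qquad S\le\frac98\sum_ir(\hat v_i)^2. \tag{16}$$
For the first bound take $a=2/(1+\chi_0)$. For the second take $a=1/\chi(2\lambda/3)$. Since $-t\chi'(t)/\chi(t)$ is increasing, $a\chi(\lambda\hat v_i)$ lies between $1$ and $\mu\chi(\hat v_i)$, which gives the claim.

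We now replace $v,w$ by $v/\lambda,w/\lambda$, keeping the numbers $R,S,T$ unchanged. This preserves $\omega$ and, by (13), does not decrease $\rho$. Thus $\rho R\ge1$ still holds, and $v,w$ have norm $\beta_0$.

Number the coordinates so that $i=1$ maximizes $\kappa(v_i,w_i)$ among the indices with $w_i\ne v_i$. Define $\bar v,\eta,\xi$ as in Lemma A.2, and put $\bar w=(w_1,(\beta_0^2-w_1^2)^{1/2})$. Let $\bar\rho$ and $\bar d$ refer to the pair $(\bar v,\bar w)$. Then $0<\bar d\le d$, so the angle of this pair is at most $\omega$.

The weight of index $1$ in (13) is no larger for $(v,w)$ than for $(\bar v,\bar w)$. Every other index of positive weight satisfies
$$\kappa(v_i,w_i)\le\min\{\kappa(v_1,w_1),\ (\bar v_2-\xi)J(\bar v_2,\bar w_2)\}.$$
These observations and Lemma A.1(a) give
$$\rho\le\bar\rho-\xi\,\frac{I(\bar v_2,\bar w_2)}{\bar d},\qquad\bar\rho\le\frac{1-3\eta}{\cos(\omega/2)}. \tag{17}$$

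*Case 1: $\eta\ge2/15$.* By (14) and (16), $S<1/2$, and so $T<1$. With $a=\sin(\omega/2)$, relations (15) and (17) give
$$\rho R<\frac35\cdot\frac{\cos\omega+\sin\omega}{\cos(\omega/2)}\le\frac35\Big(1+2a-\frac32a^2\Big)\le1,$$
a contradiction.

*Case 2: $\eta<2/15$.* Both coordinates of $\bar v$ are less than $11/12$, and hence so are all coordinates of $v$. By (14) and (16), $S<0.4$. Thus (13) and (15) give
$$\kappa(v_1,w_1)\ge1+\rho\ge1+\sqrt{0.6}>1.77.$$
Put $X=\frac89S$ and $y=\tan(\omega/2)$. By Lemma A.2 and (16), $X\le3\eta+\xi$. Lemma A.1(b) and (17) now yield
$$\rho\le\sqrt{1+y^2}-3\eta-\xi<1-X+\tfrac12y^2.$$
By (15), $R\le(1+2Ty-y^2)/(1+y^2)$. Using $2Ty-y^2\le T^2$, we obtain
$$(1+y^2)(1-\rho R)>X-2(1-X)Ty+\Big(\frac32-X-\frac{T^2}2\Big)y^2.$$
The leading coefficient of this quadratic is positive. Since $T^2=S/(1-S)$,
$$X\Big(\frac32-X-\frac{T^2}2\Big)-(1-X)^2T^2=\frac S{1-S}\Big(\frac13-\frac{64}{81}S\Big)\ge0.$$
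The quadratic is therefore nonnegative. Hence $\rho R<1$, again a contradiction. ∎

## Appendix B

This appendix contains the proof of Lemma 3.2. A vector $\gamma$ is called *normal* to a set at a point $V$ of the set if $\gamma^T(V'-V)\le o(\|V'-V\|)$ as $V'\to V$ within the set. A normal is orthogonal to the tangent of every differentiable curve in the set that passes through $V$.

**Lemma B.1** *Let $\mathcal A$, $t_k$ and $\Theta$ be as in Lemma 3.2. Suppose that $V^k\in\mathcal A$, $V^k/t_k\to\Theta$, and $\gamma^k$ is a unit normal to $\mathcal A$ at $V^k$. Then $\Theta^T\gamma^k\to0$.*

**Proof.** Otherwise we may assume that $\gamma^k\to\bar\gamma$ with $\Theta^T\bar\gamma\neq0$. Choose a closed ball $\Gamma$ centered at $\bar\gamma$ and a rational polyhedral cone $\mathcal C$ with $\Theta$ in its interior, such that
$$q^T\gamma\neq0,\qquad\forall\gamma\in\Gamma,\ \ \forall q\in\mathcal C\setminus\{0\}.$$

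Consider the pairs $(\xi,\gamma)\in\mathcal E\times\Gamma$ for which $-\log\xi\in\mathcal C$ and $\gamma$ is normal to $\mathcal A$ at $-\log\xi$. The first condition is a system of monomial inequalities. The second says that $(-\gamma_i/\xi_i)_i$ is normal to $\mathcal E$ at $\xi$. Hence these pairs form a tame set.

The function $\sum_i(\xi_i+1/\xi_i)$ is unbounded on this set. It therefore tends to infinity along a tame curve $(\xi(t),\gamma(t))$ in the set as $t\downarrow0$. The Puiseux expansions give $\gamma(t)\to\gamma^0\in\Gamma$, and a vector $q\neq0$ with
$$\xi_i(t)\sim t^{q_i},\qquad t\,\xi_i'(t)/\xi_i(t)\to q_i.$$
Since $\mathcal C$ is a closed cone, $q\in\mathcal C$. Normality gives $\sum_i\gamma_i(t)\xi_i'(t)/\xi_i(t)=0$ for small $t$. Multiplying by $t$ and passing to the limit, we obtain $q^T\gamma^0=0$, a contradiction. ∎

**Proof of Lemma 3.2.** The set $\mathcal A$ is closed. The function $D_k(a)=\operatorname{dist}(U^k+a\Theta,\mathcal A)$ is Lipschitz continuous on $[0,\sigma]$, and $D_k(0)=0$. Its derivative vanishes almost everywhere on its zero set.

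At any other point of differentiability, let $V$ be a point of $\mathcal A$ nearest to $U^k+a\Theta$. Then $\gamma=(U^k+a\Theta-V)/D_k(a)$ is a unit normal at $V$, and
$$D_k'(a)=\Theta^T\gamma,\qquad\|V-U^k\|\le2\sigma\|\Theta\|.$$
By Lemma B.1, the essential supremum of $|D_k'|$ on $[0,\sigma]$ tends to zero. Hence $D_k(\sigma)\to0$. ∎
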